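# Hidden Width and Bayes Overlap Govern the Alignment of Independently Trained Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained on independent samples of one task tend to develop similar hidden representations. Umar and Laio expressed this alignment in terms of signal-to-noise ratio and sample size for two-layer linear networks, assuming that the first layers have rank one and that the two sample covariances share an eigenbasis. We remove both assumptions and allow any depth. Their correlation formula holds uniformly in the sample sizes, and we find the limit law in a window of width $\sqrt d$ around the interpolation threshold. Their formula for the conditional copula entropy, however, changes for the networks that gradient flow actually produces. Even as the initialization scale tends to zero, a first layer of width $\kappa d$ replaces the squared correlation $\rho^2$ by $\kappa+(1-\kappa)\rho^2$. We then treat arbitrary nonlinear networks with first-layer width $o(d)$ and rotation-equivariant training. Their alignment factorizes over the two networks, is bounded below in terms of test error, and is bounded above by the Bayes overlap. Linear and ReLU networks with tuned weight decay attain both bounds.

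## 1 Introduction

Separately trained neural networks often arrange their inputs in similar ways [3, 4]. Umar and Laio [1] studied how this depends on the quality and quantity of the data. They train two linear networks on independent sets of $n=\alpha d$ examples from a $d$-dimensional teacher with signal-to-noise ratio $s$. Their main theorem gives the correlation of the hidden representations as

$$
m(\alpha,s)=\min(\alpha,1)\,\frac{s|\alpha-1|}{1+s|\alpha-1|},\qquad \alpha\ne1. \tag{1}
$$

From it they compute a neighborhood-based measure of alignment, the Conditional Copula Entropy (CCE).

The theorem has two hypotheses. The first, that the two sample covariances commute, has probability zero for independent Gaussian data. The second, that each first layer has rank one, is only an approximation for a randomly initialized network. This raises three questions: *(i)* what the alignment is without these hypotheses; *(ii)* whether depth and width matter; and *(iii)* what remains true for nonlinear networks. The last two are among the future directions of [1].

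We prove the following.

- **An exact law with a width term.** For linear networks of any depth, we compute the CCE of the trained first layer in the small-initialization limit, at every finite $n$ and $d$. It agrees asymptotically with [1] when the width is $o(d)$, and is strictly larger when the width is proportional to $d$. The main step is to determine the law of the small singular directions after training.
- **The correlation at all sample sizes.** Formula (1) holds with error $O_P(d^{-1/2})$ uniformly in $n$, and extends to unequal sample sizes and noise levels. Near $n=d$ the rescaled correlation has a Gaussian limit.
- **Nonlinear networks.** For any activation and depth, and first-layer width $o(d)$, we obtain a product formula for the alignment, with upper and lower bounds that are both attained.

Appendix A compares these results with earlier work.

## 2 Measuring Alignment by Conditional Copula Entropy

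**Definition.** Write $D(U\|V)$ for the Kullback–Leibler divergence between the laws of $U$ and $V$. Let $x,x'$ be independent test inputs, and let $d_A,d_B$ be their Euclidean distances in two representations $A,B$. The CCE of [1], which builds on the Information Imbalance [5, 6], is

$$
\mathrm{CCE}(A\to B)=\lim_{h\downarrow0}D\big(d_B\mid d_A=h\ \big\|\ d_B\big). \tag{2}
$$

**Linear representations.** Put

$$
\Phi(t)=-\tfrac12\log(1-t)-\tfrac t2=D\big(\mathcal N(0,1-t)\,\|\,\mathcal N(0,1)\big),\qquad 0\le t<1.
$$

Two one-dimensional Gaussian projections with correlation $\rho$ have CCE equal to $\Phi(\rho^2)$ [2]. We need the extension to higher rank.

Let $A=W_Ax$ and $B=W_Bx$, with $x$ isotropic Gaussian and $W_A\neq0$. Let $\Pi$ project onto the row space of $W_A$, and put $M=(W_B^\top W_B)^{1/2}$. If $M(I-\Pi)\neq0$, then

$$
\mathrm{CCE}(A\to B)=D\big(|M(I-\Pi)Z|^2\ \big\|\ |MZ|^2\big),\qquad Z\sim\mathcal N(0,I_d). \tag{3}
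$$

The proof is in Appendix B. The source representation enters only through $\Pi$, so a direction counts in full however small its singular value is.

## 3 Teacher-Student Setting

**Data.** As in [1], the teacher is $w\sim\mathcal N(0,\sigma_w^2I_d)$, training and test inputs are $\mathcal N(0,I_d/d)$, and

$$
y=Xw+\epsilon,\qquad X\in\mathbb R^{n\times d},\qquad \epsilon\sim\mathcal N(0,\sigma_\epsilon^2I_n).
$$

We take $d\ge3$ and set $s=\sigma_w^2/\sigma_\epsilon^2\in(0,\infty)$, $\alpha=n/d$ and $\hat w=w/|w|$. Two students, $a$ and $b$, have the same teacher but independent inputs, noise and training randomness. Their sample sizes, noise levels and architectures may differ.

**Linear students.** A student of depth $L\ge2$ computes

$$
\beta^\top x=W_L\cdots W_1x,\qquad W_1\in\mathbb R^{k\times d},
$$

with arbitrary hidden widths. Its $\ell$-th hidden layer is $W_{\ell:1}x$, where $W_{\ell:j}=W_\ell\cdots W_j$. All layers follow gradient flow on $\mathcal L=\frac12|y-X\beta|^2$, starting from $W_\ell(0)=\delta G_\ell$, where the entries of the $G_\ell$ are independent standard Gaussians. Trained weights are limits as $t\to\infty$. We write

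$$
\hat\beta=X^+y,\qquad \hat u=\hat\beta/|\hat\beta|
$$

for the minimum-norm least-squares solution and its direction.

**Nonlinear students.** A general student is any network whose hidden layers and output $f(x)$ are measurable functions of $W_1x$. Let $\Pi$ project onto the row space of the trained $W_1$. Training is *equivariant* if, for every orthogonal $O$, replacing $(X,y)$ by $(XO^\top,y)$ changes the law of $\Pi$ to that of $O\Pi O^\top$.

This covers gradient descent and SGD from an i.i.d. centered Gaussian first layer, with any loss, momentum, weight decay or early stopping. Indeed, replacing $X$ and $W_1$ by $XO^\top$ and $W_1O^\top$ preserves all preactivations and multiplies each update of $W_1$ by $O^\top$.

## 4 Results

We state each theorem, outline its proof and discuss its consequences. Complete proofs are in the appendices.

### 4.1 Alignment in Deep Linear Networks

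Extend (1) by $m(1,s)=0$, and write $m_a=m(\alpha_a,s_a)$ and $m_b=m(\alpha_b,s_b)$.

**Theorem 1 (Alignment of Trained Linear Networks).** *Almost surely, both flows converge to global minima for all sufficiently small $\delta$, and the following hold.*

*(i) For every hidden layer of either trained network, almost surely,*

$$
\lim_{\delta\to0}W_{\ell:1}^\top W_{\ell:1}=|\hat\beta|^{2\ell/L}\,\hat u\hat u^\top. \tag{4}
$$

*The limiting representations therefore have correlation $\rho=\hat u^a\cdot\hat u^b$.*

*(ii) Let $d\to\infty$ with $s_a,s_b$ fixed. Uniformly in $n_a,n_b\ge1$,*

$$
\rho=\sqrt{m_am_b}+O_P(d^{-1/2}).
$$

*If $m_a,m_b\to0$, then $\sqrt d\,(\rho-\sqrt{m_am_b})$ converges in law to $\mathcal N(0,1)$.*

*(iii) Let $A$ be the first hidden layer of network $a$, of width $k<d$, and let $B$ be any hidden layer of network $b$. Almost surely,*

$$
\lim_{\delta\to0}\mathrm{CCE}(A\to B)=\Phi\big(\tilde\kappa+(1-\tilde\kappa)\rho^2\big),\qquad
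\tilde\kappa\sim\mathrm{Beta}\Big(\frac{k-1}2,\frac{d-k}2\Big). \tag{5}
$$

*Here $\tilde\kappa$ is independent of the two datasets, and $\tilde\kappa=0$ if $k=1$. If $A$ is a deeper layer of network $a$, every limit point of the CCE lies between $\Phi(\rho^2)$ and the value (5).*

Part (ii) follows from the exact finite-sample law of $\hat\beta$ (Appendix D). Parts (i) and (iii) rest on the next result, which holds for arbitrary training data.

**Proposition 1 (Law of the Trained First Layer).** *Fix any $(X,y)$ with $X^\top y\ne0$. For almost every $(G_\ell)$, the flow converges to a global minimum for all sufficiently small $\delta$. As $\delta\to0$, the trained weights satisfy $\beta\to\hat\beta$, relation (4), and*

$$
W_1^\top W_1=\sigma^2uu^\top+\delta^2\big(\Gamma+o(1)\big), \tag{6}
$$

*where $(\sigma^2,u)$ is the top eigenpair. The matrix $\Gamma$ has the Wishart law of $\sum_{j=1}^{k-1}\zeta_j\zeta_j^\top$, with independent $\zeta_j\sim\mathcal N(0,I-\hat u\hat u^\top)$.*

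The small directions do not stay at their initial values, because $u$ turns from the direction of $X^\top y$ to $\hat u$ during training. Appendix C shows that they undergo parallel transport along the path of $u$ on the sphere. This path has a limit that depends only on the data, so the transport preserves their Gaussian law. The trained row space thus tends to the span of $\hat u$ and $k-1$ uniformly random directions, and (3) gives (5).

**Width affects the CCE.** Let $k/d\to\kappa<1$, with $\alpha_a,\alpha_b$ fixed. The value (5) converges in probability to

$$
\Phi\big(\kappa+(1-\kappa)\,m_am_b\big). \tag{7}
$$

For $\kappa=0$ and identical parameters this is the formula of [1], now valid for every pair of layers at any depth. For $\kappa>0$ it is strictly larger. Take the ratio $\kappa=1/2$ used in [1], and $s=5$. At $\alpha=2$ the value is about $0.516$, against $0.246$ for rank one. At $\alpha=1$ it is about $0.097$, against zero. The CCE is also asymmetric between networks of different widths, even when their limiting test errors agree.

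This does not conflict with the simulations in [1]. On a fixed finite test set, (4) implies that all distance ranks converge to those of the rank-one representations as $\delta\to0$. Thus $\Phi(\rho^2)$ corresponds to sending $\delta\to0$ before the neighborhood radius $h\to0$, and (5) to the opposite order.

**The dip has a Gaussian profile.** If $s_a=s_b=s$ and $n_a=n_b=d+t\sqrt d+o(\sqrt d)$, part (ii) gives

$$
\sqrt d\,\rho\ \Longrightarrow\ \mathcal N(s|t|,1).
$$

So the correlation has the same limit law as that of two random directions whenever $|n-d|\ll\sqrt d$.

### 4.2 Alignment in Nonlinear Networks

Let $\rho_1\ge\rho_2\ge\cdots$ be the singular values of $\Pi^a\Pi^b$. They are the canonical correlations of the preactivations $W_1^ax$ and $W_1^bx$. For jointly Gaussian vectors, $\rho_1$ is also the largest correlation between arbitrary square-integrable functions of the two vectors [24]. It therefore bounds the correlation of any two hidden features, at any depth. For rank-one first layers it is the absolute value of the correlation studied in [1].

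For each student define

$$
\mu=(X^\top X+s^{-1}I)^{-1}X^\top y,\qquad
\theta=\frac{|\Pi\mu|}{|\mu|},\qquad
r=\frac{\mathbb E_x(f(x)-w\cdot x)^2}{\mathbb E_x(w\cdot x)^2}.
$$

Here $\mu$ is the posterior mean of the teacher and $r$ is the normalized excess test error. The number $\theta\in[0,1]$ can be computed from one network, its own training set and $s$. The Bayes overlap is

$$
q(\alpha,s)=\frac{1+s+s\alpha-\sqrt{(1+s+s\alpha)^2-4s^2\alpha}}{2s}. \tag{8}
$$

**Theorem 2 (Alignment of Arbitrary Networks).** *Consider two general students with equivariant training and first-layer widths at most $k=o(d)$. Let $d\to\infty$, with $s_a,s_b$ fixed and $n_a/d,\,n_b/d$ tending to $\alpha_a,\alpha_b\in(0,\infty)$.*

*(i) The alignment factorizes and is carried by one direction:*

$$
\rho_1=\sqrt{q_aq_b}\;\theta_a\theta_b+o_P(1),\qquad \rho_2=O_P(\sqrt{k/d}).
$$

*(ii) It satisfies*

$$
\sqrt{(1-r_a)_+(1-r_b)_+}-o_P(1)\ \le\ \rho_1\ \le\ \sqrt{q_aq_b}+o_P(1). \tag{9}
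$$

*(iii) For any hidden layers $A$ of $a$ and $B$ of $b$, and any $h$ with $\eta=\mathbb P(d_A\le h)>0$,*

$$
D\big(d_B\mid d_A\le h\ \big\|\ d_B\big)\le\rho_1^2\log(1/\eta). \tag{10}
$$

*If $A=W_1^ax\not\equiv0$ and $k=o(d^{2/3})$, then, reading (2) as an upper limit,*

$$
\mathrm{CCE}(A\to B)\le\Phi(q_aq_b)+o_P(1). \tag{11}
$$

*(iv) Both bounds in (9) are attained by global minimizers of two-layer networks with the penalty $\frac\lambda2(\|W_1\|_F^2+\|W_2\|_F^2)$, where $\lambda=|\mu|/s$. This holds for linear networks, which also attain (11). It holds as well for bias-free ReLU networks of width at least two, when each example $(x_i,y_i)$ is accompanied by $(-x_i,-y_i)$.*

The proof is in Appendix E. By symmetry, the two row spaces can share only the teacher direction. Given its training set, a student can capture this direction only through $\mu$.

Two consequences follow. First, test error bounded below that of the zero predictor forces alignment. The converse fails, since the limiting linear networks have $m>0$ arbitrarily close to $\alpha=1$, where their error diverges. Second, the dip at interpolation is caused by the training rule. The attainable ceiling $q$ increases with $\alpha$. At $\alpha=1$ and $s=5$ it is about $0.64$, while (1) vanishes.

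## 5 Conclusion and Discussion

The correlation formula of [1] needs neither a shared eigenbasis nor a rank-one ansatz, and it holds at every depth. The CCE also sees what is left of the initialization, and this adds a dependence on width that we determined exactly. For nonlinear networks with a narrow first layer, signal-to-noise ratio and sample size fix a sharp ceiling. The architecture and training rule then enter the leading correlation through one number per network.

**Limitations and Future Directions.** Theorem 1 sends $\delta\to0$ before $d\to\infty$ and does not quantify how small $\delta$ must be. At proportional width, it gives only two-sided bounds for source layers beyond the first. Theorem 2 does not evaluate $\theta$ for unregularized ReLU networks, so it does not establish the dip near $n=dk$ observed in [1]. Apart from Proposition 1, our results use isotropic Gaussian inputs.

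## References

[1] A. H. Umar, A. Laio. Signal-to-noise ratio and sample size govern representational alignment in neural networks. arXiv:2605.26973, 2026.

[2] A. H. Umar, F. K. Nando Tezoh, J. Barbier, S. Acevedo, A. Laio. The effect of label noise on the information content of neural representations. arXiv:2510.06401.

[3] M. Huh, B. Cheung, T. Wang, P. Isola. The Platonic representation hypothesis. ICML, 2024.

[4] S. Kornblith, M. Norouzi, H. Lee, G. Hinton. Similarity of neural network representations revisited. ICML, 2019.

[5] A. Glielmo, C. Zeni, B. Cheng, G. Csányi, A. Laio. Ranking the information content of distance measures. PNAS Nexus, 2022.

[6] V. Del Tatto, G. Fortunato, D. Bueti, A. Laio. Robust inference of causality in high-dimensional dynamical processes from the Information Imbalance of distance ranks. PNAS, 2024.

[7] S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML, 2018.

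[8] S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.

[9] Z. Ji, M. Telgarsky. Gradient descent aligns the layers of deep linear networks. ICLR, 2019.

[10] C. Yun, S. Krishnan, H. Mobahi. A unifying view on implicit bias in training linear neural networks. ICLR, 2021.

[11] P. Marion, L. Chizat. Deep linear networks for regression are implicitly regularized towards flat minima. arXiv:2405.13456.

[12] B. Bah, H. Rauhut, U. Terstiege, M. Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. arXiv:1910.05505.

[13] A. Jacot, F. Ged, B. Şimşek, C. Hongler, F. Gabriel. Saddle-to-saddle dynamics in deep linear networks. arXiv:2106.15933.

[14] A. Kumar, J. Haupt. Early directional convergence in deep homogeneous neural networks for small initializations. Preprint, 2024.

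[15] C. Yaras et al. The law of parsimony in gradient descent for learning deep linear networks. arXiv:2306.01154.

[16] S. Martin, F. Bach, G. Biroli. Silent alignment in two-layer linear networks: a high-dimensional perspective. arXiv:2610.29864.

[17] T. Hastie, A. Montanari, S. Rosset, R. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. Ann. Statist., 2022.

[18] P. Patil, J.-H. Du, A. Kuchibhotla. Bagging in overparameterized learning: risk characterization and risk monotonization. JMLR, 2023.

[19] A. Maillard, S. Goldt. Memorisation, convergence and generalisation in generative models. arXiv:2605.21402.

[20] L. Braun, E. Grant, A. Saxe. Not all solutions are created equal: an analytical dissociation of functional and representational similarity in deep linear neural networks. ICML, 2025.

[21] L. Ziyin, I. Chuang. Proof of a perfect platonic representation hypothesis. arXiv:2507.01098.

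[22] A. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. ICML, 2004.

[23] L. Zdeborová, F. Krzakala. Statistical physics of inference: thresholds and algorithms. Adv. Phys., 2016.

[24] A. Kolmogorov, Yu. Rozanov. On strong mixing conditions for stationary Gaussian processes. Theory Probab. Appl., 1960.

[25] R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[26] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces I*, 2001.

[27] V. Marchenko, L. Pastur. Distribution of eigenvalues for some sets of random matrices. Mat. Sb., 1967.

[28] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

## Appendix A. Related Work

### A.1 Linear networks with small initialization

The conservation law used below is from [7, 8]. Its use to obtain nearly rank-one layers follows [9, 11], and our exponential convergence argument is that of [11]. Convergence to the minimum-norm solution is known under conditions on the initialization [10, 11], and [12] proves almost-everywhere convergence results. We regard Theorem 1(i) as preparation, and prove it because the later steps need its estimates.

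Approximating early training by a homogeneous flow, and describing the escape by a width-one trajectory, are ideas found in [13, 14]. The works closest to (6) are [15, 16]. They describe the unlearned directions for orthogonal initialization and whitened inputs. With whitened inputs and one output, $X^\top y$ is parallel to $\hat\beta$, so the turning that we must control is absent. To our knowledge, (5) and (6) are new.

### A.2 Agreement between independent learners

The first-order limit in Theorem 1(ii), away from $\alpha=1$, can also be obtained from the theory of ridgeless regression and bagging [17, 18]. Maillard and Goldt [19] use a rank-one form of the product rule for independently estimated principal components. Rotation equivariance of learning algorithms is a classical tool [22], and the Bayes overlap is standard in statistical physics [23]. Theorem 2 applies these ideas to hidden representations.

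Braun, Grant and Saxe [20] show that one linear function admits many representational geometries. Ziyin and Chuang [21] prove perfect alignment for linear networks under an entropic model of SGD.

## Appendix B. CCE of Linear Representations

Relative entropy is in general only lower semicontinuous, so passing to limits needs an argument.

**Lemma 1.** *Let $Z\sim\mathcal N(0,I_d)$, and let $T_j\to T\neq0$ and $M_j\to M\ne0$ be $d\times d$ matrices. Let $\xi_j$ be independent of $Z$, with $\operatorname{ess\,sup}|\xi_j|\to0$. Then*

$$
D\big(|T_jZ+\xi_j|^2\,\big\|\,|M_jZ|^2\big)\to D\big(|TZ|^2\,\big\|\,|MZ|^2\big)<\infty.
$$

*Proof.* Let $f_j,p_j$ be the densities of the two variables on the left, and $f,p$ those on the right.

Choose a unit vector $e$ with $Te\ne0$, and put $\zeta=e\cdot Z$. Then

$$
|T_jZ+\xi_j|^2=\lambda_j(\zeta+U_j)^2+V_j,\qquad \lambda_j\to|Te|^2>0,
$$

where $(U_j,V_j)$ is independent of $\zeta$ and converges almost surely. Given $(U_j,V_j)$, the density is at most $C(y-V_j)^{-1/2}$ on $y>V_j$. It is therefore uniformly bounded in $L^{3/2}$. By Scheffé's lemma it is $L^1$-continuous in its three parameters. Averaging shows that $f_j\to f$ in $L^1$ and that $\|f_j\|_{3/2}$ is bounded for large $j$. The second moments of the $f_j$ are bounded too.

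Now use $|f_j\log f_j|\le C(f_j^{3/4}+f_j^{5/4})$. By Hölder's inequality and the last two bounds, these functions are uniformly integrable and have uniformly small tails. Hence $\int f_j\log f_j\to\int f\log f$.

Let $\varphi$ be the $\chi_d^2$ density and let $\omega$ be uniform on the sphere. In polar coordinates,

$$
p_j(y)=\mathbb E\big[v_j^{-1}\varphi(y/v_j)\big],\qquad v_j=|M_j\omega|^2.
$$

For $y>0$ the integrand extends continuously by zero to $v_j=0$. So $p_j\to p$ locally uniformly on $(0,\infty)$. The function $t\varphi(t)$ is bounded, and $v_j\in[c,C]$ with probability at least $c$. Therefore

$$
c\,y^{d/2-1}e^{-Cy}\le p_j(y)\le C/y.
$$

Thus $|\log p_j(y)|\le C(1+|\log y|+y)$, which is uniformly integrable against $f_j$. It follows that $\int f_j\log p_j\to\int f\log p$. ∎

*Proof of (3).* Put $Z=\sqrt{d/2}\,(x-x')$. The distance $d_A$ depends only on $\Pi Z$. Conditioning on $d_A=h$ leaves $(I-\Pi)Z$ unchanged and independent of $\Pi Z$, and forces $|\Pi Z|\le Ch$. Apply Lemma 1 along any sequence $h\to0$, with $T_j=M(I-\Pi)$ and $M_j=M$. ∎

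## Appendix C. Gradient Flow of a Deep Linear Network

This appendix proves Proposition 1. Set

$$
H=X^\top X,\qquad X^\top y=\gamma e\ \ (\gamma>0,\ |e|=1),\qquad g=\gamma e-H\beta,\qquad p=W_{L:2}^\top.
$$

Let $S=W_1^\top W_1$, $\sigma=\|W_1\|_{\rm op}$ and $\mathcal L_0=|y|^2/2$. Then $\beta=W_1^\top p$, and the flow satisfies

$$
\dot W_\ell=W_{L:\ell+1}^\top\,g^\top W_{\ell-1:1}^\top,\qquad \dot W_1=pg^\top,\qquad \dot S=g\beta^\top+\beta g^\top. \tag{12}
$$

Constants may depend on the data, the architecture and $(G_\ell)$. They never depend on time, on $\delta\le1$, or on the parameter $K$ introduced below.

### C.1 Approximate balance

**Lemma 2.** *Put $\bar\sigma=\sigma+\delta$. The flow exists for all times, $\sigma\le C$, and*

$$
\|W_1\|_F^2-\sigma^2=O(\delta^2), \tag{13}
$$

$$
W_{\ell:1}^\top W_{\ell:1}=S^\ell+O(\delta^2\bar\sigma^{2\ell-2}),\qquad 1\le\ell\le L, \tag{14}
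$$

$$
(W_1W_1^\top-\sigma^2I)\,p=O(\delta^2\bar\sigma^{L-1}). \tag{15}
$$

*Proof.* By (12), the matrices $W_\ell W_\ell^\top-W_{\ell+1}^\top W_{\ell+1}$ are constant, hence $O(\delta^2)$. So the squared operator norms of the layers agree up to $O(\delta^2)$, and so do the squared Frobenius norms. The two norms coincide for the row vector $W_L$, which gives (13).

For (14), start from the middle of the product and repeatedly use

$$
W_{i}^\top(W_{i+1}^\top W_{i+1})^jW_{i}=(W_{i}^\top W_{i})^{j+1}+O(\delta^2\bar\sigma^{2j}).
$$

For (15), repeatedly use

$$
W_iW_i^\top W_{i+1}^\top=W_{i+1}^\top W_{i+1}W_{i+1}^\top+O(\delta^2\bar\sigma),
$$

and finish with $W_LW_L^\top=\sigma^2+O(\delta^2)$.

Let $P$ project onto the row space of $X$. The loss decreases, so $|P\beta|\le C$. Since $Pg=g$, the matrix $W_1(I-P)$ is constant, and

$$
|(I-P)\beta|\le C\delta\bar\sigma^{L-1}. \tag{16}
$$

Now (14) with $\ell=L$ gives $\sigma^{2L}\le C+C\delta^2\bar\sigma^{2L-2}$. Hence all weights stay bounded. ∎

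### C.2 Escape from the origin and convergence

Rescale by $\vartheta=(W_\ell/\delta)_\ell$ and $\tilde t=\delta^{L-2}t$. As $\delta\to0$, the rescaled flow converges to the solution of

$$
\frac{d\vartheta}{d\tilde t}=\nabla F(\vartheta),\qquad F(\vartheta)=\gamma\,\vartheta_L\cdots\vartheta_1e,\qquad \vartheta(0)=(G_\ell), \tag{17}
$$

uniformly on compact parts of its interval of existence. Along (17), $F$ is nondecreasing and $d|\vartheta|^2/d\tilde t=2LF$.

**Lemma 3.** *For almost every initial point, $F$ becomes positive along (17).*

*Proof.* The polynomial $F$ is affine in each coordinate. So $\Delta F=0$, and the flow preserves volume.

Let $E$ be the closed set of points with $|\vartheta|\le R$ whose forward orbit keeps $F\le0$. The norm does not increase on these orbits, so the time-one map $\phi$ sends $E$ into $E$. As $\phi$ is injective and preserves volume, $\phi(E)=E$ up to a null set. Hence $\int_E(F\circ\phi-F)=0$. The integrand is positive off the null set $\{\nabla F=0\}$, so $E$ is null for every $R$. ∎

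Fix such an initial point, and a rescaled time at which $F>0$. At that time the true loss is $\mathcal L_0-\delta^L(F+o(1))$, which is below $\mathcal L_0$ for small $\delta$.

Suppose that $\mathcal L(t_0)\le\mathcal L_0-h$ with $h>0$. Since $\mathcal L_0-\mathcal L\le\gamma|\beta|$, we have $|\beta|\ge h/\gamma$ and $|p|\ge|\beta|/\sigma\ge ch$ from then on. Also $-\dot{\mathcal L}\ge|p|^2|g|^2$, and $|g|^2$ is comparable to $\mathcal L-\min\mathcal L$. Consequently

$$
|\beta(t)|\ge h/\gamma,\qquad |g(t)|\le Ce^{-ch^2(t-t_0)}\qquad(t\ge t_0). \tag{18}
$$

The weights therefore converge to a point with $g=0$, which is a global minimum. There $P\beta=\hat\beta$, so (16) gives $\beta=\hat\beta+O(\delta)$. By (14), $S^L\to\hat\beta\hat\beta^\top$ as $\delta\to0$. Taking roots and applying (14) again proves (4).

### C.3 Transport of the small singular directions

It remains to prove (6).

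**Step 1: equations of motion.** Suppose $\sigma/\delta$ exceeds a large constant. By (13), the top eigenvalue of $S$ is simple. Let $u$ be a unit eigenvector for it, and put

$$
Q=I-uu^\top,\qquad N=S-\sigma^2uu^\top=QSQ,\qquad \|N\|\le C\delta^2.
$$

By (15), the part of $p$ orthogonal to the top left singular vector of $W_1$ is $O(\delta^2\sigma^{L-3})$. Multiply it by $W_1^\top$, and use (14) to estimate $|\beta|$. With the appropriate sign of $u$, this gives

$$
Q\beta=O(\delta^3\sigma^{L-3}),\qquad u\cdot\beta=\sigma^L\big(1+O(\delta^2/\sigma^2)\big). \tag{19}
$$

Differentiating $Su=\sigma^2u$ gives $2\sigma\dot\sigma=u^\top\dot Su$ and $\dot u=(\sigma^2I-N)^{-1}Q\dot Su$. Introduce the clock $d\tau=\sigma^{L-2}dt$, and denote $\tau$-derivatives by primes. Then (12) and (19) yield

$$
\sigma'=\sigma\,(g\cdot u)\big(1+O(\delta^2/\sigma^2)\big),\qquad u'=Qg+O(|g|\delta^2/\sigma^2). \tag{20}
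$$

Parallel transport along $u$ is the orthogonal matrix $T$ that starts at $I$ and solves

$$
T'=\Omega T,\qquad \Omega=u'u^\top-uu'^\top.
$$

We have $\Omega u=u'$, so $T^\top QT$ is constant. Also $Q\Omega Q=0$, and $S$ commutes with $Q$. Therefore

$$
(T^\top NT)'=T^\top Q\,(S'+S\Omega-\Omega S)\,QT=T^\top QS'QT=O(|g|\delta^3/\sigma), \tag{21}
$$

where the last step uses (12) and (19). Since $\|\Omega\|=|u'|$, the change in $T$ over an interval is at most the length of the path of $u$.

**Step 2: the state at the end of the initial phase.** Along (17) we have

$$
\vartheta_1=ve^\top+G_\perp,\qquad G_\perp=G_1(I-ee^\top),
$$

with $G_\perp$ constant. The vector $v$ and the upper layers obey a closed system. Its initial condition $(G_1e,G_2,\dots,G_L)$ is independent of $G_\perp$.

Moreover $d|v|^2/d\tilde t=2F$, so $|\vartheta|^2-L|v|^2$ is constant. Once $F>0$, the norm $|v|$ increases to infinity. Indeed, either the solution is global and $|v|^2$ grows at least linearly, or it leaves every compact set in finite time.

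For an integer $K>|G_1e|$, let $\tilde t_K$ be the first time at which $|v|=K$. At that time $F>0$. Put

$$
\nu_K=v(\tilde t_K)/K,\qquad \Gamma_K=G_\perp^\top(I-\nu_K\nu_K^\top)G_\perp.
$$

If $K\le|G_1e|$, let $\nu_K$ be a fixed unit vector. The vector $\nu_K$ is independent of $G_\perp$. Hence, for every $K$, the matrix $\Gamma_K$ is Wishart with $k-1$ degrees of freedom and scale matrix $I-ee^\top$.

At time $\tilde t_K$,

$$
\vartheta_1^\top\vartheta_1=\psi\psi^\top+\Gamma_K,\qquad \psi=Ke+G_\perp^\top\nu_K.
$$

We have $\Gamma_Ke=0$ and $\psi/|\psi|=e+O(1/K)$. So compressing $\Gamma_K$ to $\psi^\perp$ changes it by $O(1/K)$. The spectral gap is of order $K^2$, so this perturbation changes the top eigenvalue by $O(1/K)$ and the top eigenvector by $O(K^{-3})$.

Call the corresponding time of the true flow $\tau_K$. For large fixed $K$ and all small enough $\delta$, we obtain

$$
K\delta/2\le\sigma\le2K\delta,\qquad |u-e|\le C/K,\qquad \|N/\delta^2-\Gamma_K\|\le C/K\qquad\text{at }\tau_K. \tag{22}
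$$

The sign of $u$ is correct by (19), because $e\cdot\beta>0$. We start the transport at $T(\tau_K)=I$.

**Step 3: estimates for the rest of training.** Fix a small constant $\varepsilon$, and put $z=|u-e|$. Suppose that $z\le1/2$ and $K\delta/2\le\sigma\le\varepsilon$. Then $g=\gamma e+O(\sigma^L)$. Using $|Qe|^2=z^2(1-z^2/4)$ and $zz'=-u'\cdot Qe$, we get from (20), for almost every $\tau$,

$$
\frac\gamma2\le\frac{\sigma'}\sigma\le2\gamma,\qquad
z'\le-\frac\gamma2z+C\Big(\sigma^L+\frac{\delta^2}{\sigma^2}\Big),\qquad
|u'|\le C\Big(z+\sigma^L+\frac{\delta^2}{\sigma^2}\Big). \tag{23}
$$

Because $\sigma$ grows exponentially,

$$
\int_{\tau_K}^\tau\Big(\sigma^L+\frac{\delta^2}{\sigma^2}\Big)\le C\big(\sigma(\tau)^L+K^{-2}\big).
$$

Thus $z\le C(1/K+\varepsilon^L)<1/2$, and (23) persists until $\sigma=\varepsilon$. Shift the clock so that this happens at $\tau=0$. Then $\tau_K\to-\infty$ as $\delta\to0$. Integrating (23) gives, for $\tau_K\le-\tau_0\le0$,

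$$
\int_{\tau_K}^{-\tau_0}|u'|\,d\tau\le C\big(K^{-1}+e^{-c\tau_0}\big),\qquad
\int_{\tau_K}^0\frac\delta\sigma\,d\tau\le\frac CK. \tag{24}
$$

At $\tau=0$, (19) gives $\mathcal L\le\mathcal L_0-c\varepsilon^L$. So (18) applies with a value of $h$ independent of $\delta$ and $K$. For $\tau\ge0$ it yields

$$
c\le\sigma\le C,\qquad |g|+|u'|\le Ce^{-c\tau}. \tag{25}
$$

Integrate (21), using (22), (24) and (25). The result is

$$
\big\|N(\infty)/\delta^2-T(\infty)\Gamma_KT(\infty)^\top\big\|\le C(K^{-1}+\delta). \tag{26}
$$

**Step 4: the limiting transport depends only on the data.** On $\mathbb R\times\mathbb S^{d-1}$, consider

$$
\sigma'=\sigma\,(g\cdot u),\qquad u'=(I-uu^\top)g,\qquad g=\gamma e-\sigma^LHu. \tag{27}
$$

At the fixed point $(0,e)$, the linearization has eigenvalue $\gamma$ in the $\sigma$ direction and $-\gamma$ in all others. By the unstable manifold theorem, exactly one orbit with $\sigma>0$ tends to $(0,e)$ as $\tau\to-\infty$. Call it $(\sigma_*,u_*)$. Up to a time shift, it depends only on $(X,y)$ and $L$.

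Fix $K$ and let $\delta\to0$. The curves $(\sigma,u)$ are bounded and have bounded derivatives. On compact $\tau$-intervals $\sigma$ is bounded below, so the errors in (19) and (20) vanish uniformly. Every subsequential limit therefore solves (27) on $\mathbb R$.

By (23), such a limit has $\sigma(0)=\varepsilon$ and, for $\tau\le0$, satisfies $\sigma\le\varepsilon e^{\gamma\tau/2}$ and $z\le1/2$. Integrating the inequality for $z'$ from $-\infty$ gives $z\le C\sigma^L$. The limit is thus $(\sigma_*,u_*)$, parametrized to first reach $\sigma_*=\varepsilon$ at time zero. It follows that $(u,u')\to(u_*,u_*')$ locally uniformly.

By (24) and (25), the curve $u_*$ has finite length. It starts at $e$. It ends at $\hat u$, because $u(\infty)\to\hat u$ and (25) is uniform in $\delta$. Let $U$ be parallel transport along all of $u_*$. Then $U$ is orthogonal, $Ue=\hat u$, and $U$ does not depend on the initialization.

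The transports over $[-\tau_0,\tau_0]$ converge, since they solve linear equations with uniformly convergent coefficients. The two remaining parts of the path have total length at most $C(K^{-1}+e^{-c\tau_0})$. Letting $\tau_0\to\infty$ gives

$$
\limsup_{\delta\to0}\|T(\infty)-U\|\le C/K.
$$

**Step 5: conclusion.** Combining this with (26), for all large $K$,

$$
\limsup_{\delta\to0}\big\|N(\infty)/\delta^2-U\Gamma_KU^\top\big\|\le C/K.
$$

The matrix $N(\infty)/\delta^2$ does not depend on $K$. It is therefore Cauchy as $\delta\to0$, and its limit $\Gamma$ is also the almost sure limit of $U\Gamma_KU^\top$. Each of the latter matrices is Wishart with $k-1$ degrees of freedom and scale matrix $U(I-ee^\top)U^\top=I-\hat u\hat u^\top$. So $\Gamma$ has the same law. ∎

## Appendix D. Alignment of Linear Networks

This appendix proves Theorem 1. Almost surely $X^\top y\ne0$, so convergence and part (i) follow from Proposition 1.

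### D.1 The correlation

**Lemma 4.** *For all $n,d$, conditionally on $w$,*

$$
\hat\beta\ \overset{\rm law}=\ P\Big(w+\sigma_\epsilon\sqrt d\;\frac Z\chi\Big). \tag{28}
$$

*Here $P$ is a uniform orthogonal projection of rank $j=\min(n,d)$, $Z\sim\mathcal N(0,I_d)$, and $\chi^2$ is chi-squared with $|n-d|+1$ degrees of freedom. The three are independent.*

*Proof.* We have $\hat\beta=Pw+X^+\epsilon$, where $P$ projects onto the row space of $X$. The right singular vectors of $X$ can be taken to be a uniform frame, independent of the singular values. Given $P$, the vector $X^+\epsilon$ is thus spherically symmetric in the range of $P$.

Its squared norm is independent of $P$ and has the law of $\sigma_\epsilon^2d\,\zeta^\top\mathcal W^{-1}\zeta$. Here $\zeta\sim\mathcal N(0,I_j)$, and $\mathcal W$ is an independent standard $j\times j$ Wishart matrix with $\max(n,d)$ degrees of freedom. By [25, Theorem 3.2.12], the ratio $|\zeta|^2/\zeta^\top\mathcal W^{-1}\zeta$ is $\chi^2_{|n-d|+1}$ and is independent of $\zeta$. This gives (28). ∎

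*Proof of part (ii).* All error terms below are uniform in $n$. Let $v$ be the vector in parentheses in (28), and put $\hat s=|w|^2/(d\sigma_\epsilon^2)=s(1+O_P(d^{-1/2}))$. The cotangent of the angle between $v$ and $w$ is

$$
\frac{\chi\sqrt{\hat s}+Z\cdot\hat w}{|Z-(Z\cdot\hat w)\hat w|}
=\sqrt{s|\alpha-1|}\,\big(1+O_P(d^{-1/2})\big)+O_P(d^{-1/2}),
$$

because $\chi=\sqrt{|n-d|}+O_P(1)$. For $J(t)=t/\sqrt{1+t^2}$, both $J'(t)$ and $tJ'(t)$ are bounded. The cosine of the angle is therefore $J(\sqrt{s|\alpha-1|})+O_P(d^{-1/2})$.

If $n<d$, then

$$
\frac{Pv}{|Pv|}=\sqrt Y\,\frac v{|v|}+\sqrt{1-Y}\,\omega,
$$

where $Y\sim\mathrm{Beta}(n/2,(d-n)/2)$ and $\omega$ is a uniform unit vector in $v^\perp$. Writing $Y$ as a ratio of chi-squared variables gives $\sqrt Y=\sqrt\alpha+O_P(d^{-1/2})$. Also $\omega\cdot\hat w=O_P(d^{-1/2})$. For every $n$ we conclude that

$$
c:=\hat u\cdot\hat w=\sqrt{m(\alpha,s)}+O_P(d^{-1/2}).
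$$

Given $w$, the vectors $\hat u^a$ and $\hat u^b$ are independent, and their laws are invariant under rotations fixing $w$. Hence

$$
\rho=c_ac_b+\sqrt{(1-c_a^2)(1-c_b^2)}\;\xi,
$$

where $\xi$ is one coordinate of an independent uniform point of $\mathbb S^{d-2}$. We have $\sqrt d\,\xi\Rightarrow\mathcal N(0,1)$ and

$$
c_ac_b=\sqrt{m_am_b}+O_P\big((\sqrt{m_a}+\sqrt{m_b})\,d^{-1/2}+d^{-1}\big).
$$

Both claims follow. ∎

The factor $\min(\alpha,1)$ in (1) thus comes from the two independent projections $P$, that is, from the absence of a shared eigenbasis.

### D.2 The conditional copula entropy

*Proof of part (iii).* Condition on both datasets. Almost surely $\rho^2<1$. For network $a$, the matrix $N/\delta^2$ has rank at most $k-1$ and converges to $\Gamma$, which has rank exactly $k-1$. So the projection onto the row space of $W_1^a$ converges to

$$
\Pi_0=\hat u^a\hat u^{a\top}+\Pi_\Gamma,
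$$

where $\Pi_\Gamma$ projects onto the range of $\Gamma$. This range is a uniform $(k-1)$-dimensional subspace of $(\hat u^a)^\perp$.

Write $\hat u^b=\rho\hat u^a+\sqrt{1-\rho^2}\,v$, with $v$ a unit vector orthogonal to $\hat u^a$. Then $\tilde\kappa=|\Pi_\Gamma v|^2$ has the stated Beta law whatever the datasets are, and

$$
R^2:=|\Pi_0\hat u^b|^2=\tilde\kappa+(1-\tilde\kappa)\rho^2<1.
$$

By (4), the matrix $M$ of layer $B$ converges to a positive multiple of $\hat u^b\hat u^{b\top}$. Equation (3) and Lemma 1 now give

$$
\mathrm{CCE}(A\to B)\to D\big((1-R^2)\chi_1^2\,\big\|\,\chi_1^2\big)=\Phi(R^2).
$$

For a deeper layer $A$, the row space of $W^a_{\ell:1}$ contains $\beta^a$ and lies in the row space of $W_1^a$. Every subsequential limit $\Pi'$ of its projection satisfies $\hat u^a\hat u^{a\top}\preceq\Pi'\preceq\Pi_0$. Along that subsequence the CCE tends to $\Phi(|\Pi'\hat u^b|^2)$. The bounds follow because $\Phi$ is increasing. ∎

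## Appendix E. Alignment of Nonlinear Networks

This appendix proves Theorem 2.

### E.1 Factorization and bounds

Decompose

$$
\Pi^a\Pi^b=(\Pi^a\hat w)(\Pi^b\hat w)^\top+\Pi^a(I-\hat w\hat w^\top)\Pi^b.
$$

Let $V_a,V_b$ be the images of the two row spaces under $I-\hat w\hat w^\top$, and let $P_a,P_b$ project onto them. The last term has norm at most $\|P_aP_b\|$.

Condition on $w$. If $Ow=w$, then $(XO^\top,y)$ has the same law as $(X,y)$. By equivariance, $V_b$ is uniform in $w^\perp$ given its dimension $j\le k$, and it is independent of $V_a$. If $j=0$ the last term vanishes. Otherwise represent $V_b$ as the column space of a $(d-1)\times j$ standard Gaussian matrix $\Xi$.

For an $i\times j$ standard Gaussian matrix, the bounds $s_{\max}\le\sqrt i+\sqrt j+t$ and $s_{\min}\ge\sqrt i-\sqrt j-t$ each fail with probability at most $e^{-t^2/2}$ [26, Theorem II.13]. Thus

$$
\|P_aP_b\|\le\|P_a\Xi\|/s_{\min}(\Xi)=O_P(\sqrt{k/d}).
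$$

Weyl's inequality for singular values gives

$$
\rho_1=|\Pi^a\hat w|\,|\Pi^b\hat w|+O_P(\sqrt{k/d}),\qquad \rho_2=O_P(\sqrt{k/d}). \tag{29}
$$

Now consider one student. Given its data and training randomness, $\Pi$ is fixed and

$$
w\sim\mathcal N\big(\mu,\ \sigma_w^2(I+sX^\top X)^{-1}\big).
$$

Hence $\mathbb E|\Pi(w-\mu)|^2\le k\sigma_w^2$, and

$$
|\Pi\hat w|=\theta\,|\mu|/|w|+O_P(\sqrt{k/d}). \tag{30}
$$

By the Marchenko–Pastur theorem [27], $d^{-1}\operatorname{tr}(I+sX^\top X)^{-1}\to1-q$ in probability, where $q\in(0,1)$ solves $q=s(1-q)(\alpha-q)$. This solution is (8). Given $X$, the vectors $w-\mu$ and $\mu$ are centered Gaussians whose covariances sum to $\sigma_w^2I$. Their squared norms have variance $O(d)$, so in probability

$$
|\mu|^2/|w|^2\to q,\qquad |w-\mu|^2/|w|^2\to1-q. \tag{31}
$$

Equations (29)–(31) prove (i). The upper bound in (9) follows from $\theta\le1$.

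For the lower bound, $f(x)$ is a function of $\Pi x$, while $w\cdot(I-\Pi)x$ is centered and independent of $\Pi x$. So $r\ge1-|\Pi\hat w|^2$. Inserting this in (29) proves (ii).

### E.2 Neighborhood statistics

Fix the trained networks. We use the following form of the Gaussian logarithmic Sobolev inequality [28, Chapter 5]. If $Z$ is a standard Gaussian vector independent of $V$, and $0\le t\le1$, then

$$
D\big(tV+\sqrt{1-t^2}\,Z\ \big\|\ Z\big)\le t^2D(V\|Z). \tag{32}
$$

Let $V^a$ list the coordinates of $\sqrt d\,(\Pi^ax,\Pi^ax')$ in an orthonormal basis of the row space, and define $V^b$ likewise. Then

$$
V^b=\Lambda V^a+(I-\Lambda\Lambda^\top)^{1/2}Z,\qquad \|\Lambda\|=\rho_1.
$$

If $\rho_1=0$, the two vectors are independent and (10) is trivial. Otherwise this channel is the channel in (32) with $t=\rho_1$, followed by the channel of the same form with matrix $\Lambda/\rho_1$. The latter preserves the standard Gaussian law.

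The event $\{d_A\le h\}$ depends only on $V^a$, and conditioning on it gives $V^a$ relative entropy $\log(1/\eta)$. Since $d_B$ is a function of $V^b$, (32) and data processing prove (10).

For (11), put $Z_\pm=\sqrt{d/2}\,(x\pm x')$. These are independent standard Gaussians. The distance $d_A$ depends only on $\Pi^aZ_-$, and $d_B$ is a function of $(\Pi^bZ_-,Z_+)$. Given $\Pi^aZ_-=\xi$, the vector $\Pi^bZ_-$ is Gaussian with mean $\Pi^b\xi$ and covariance $\Pi^b-\Pi^b\Pi^a\Pi^b$. Its divergence from its unconditional law is

$$
\sum_i\Phi(\rho_i^2)+\tfrac12|\Pi^b\xi|^2.
$$

On $\{d_A=h\}$ we have $|\xi|\le Ch$. Convexity of relative entropy and data processing therefore give

$$
\mathrm{CCE}(A\to B)\le\Phi(\rho_1^2)+k\,\Phi(\rho_2^2).
$$

As $\Phi(t)=O(t^2)$ near zero, the last term is $O_P(k^3/d^2)=o_P(1)$. Together with (9), this proves (iii).

### E.3 Attainment

Let

$$
\Psi(\beta)=\tfrac12|y-X\beta|^2+\lambda|\beta|,\qquad \lambda=|\mu|/s.
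$$

This function is convex, and $\mu$ minimizes it because $X^\top(y-X\mu)=\mu/s=\lambda\mu/|\mu|$. Every minimizer has the same $X\beta$, by strict convexity of the square, and hence the same norm. Stationarity then fixes its direction. So $\mu$ is the only minimizer.

Let $v_j$ be the rows of $W_1$ and $o_j$ the output weights. The penalty is at least $\lambda|\sum_jo_jv_j|$. When the sum is nonzero, equality requires $|o_j|=|v_j|$ for all $j$, with every nonzero $v_j$ parallel to the sum.

For a linear network, the objective is thus at least $\Psi(\beta)$, and one neuron attains $\Psi(\mu)$.

For a ReLU network, write $f(x)=\beta\cdot x+f_{\rm e}(x)$, where

$$
\beta=\tfrac12\sum_jo_jv_j,\qquad f_{\rm e}(x)=\tfrac12\sum_jo_j|v_j\cdot x|.
$$

Half the squared error on the augmented data equals $|y-X\beta|^2+\sum_if_{\rm e}(x_i)^2$. The objective is therefore at least $2\Psi(\beta)$. The value $2\Psi(\mu)$ is attained by two balanced neurons computing $(\mu\cdot x)_+-(-\mu\cdot x)_+$.

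In both cases, every global minimizer has $\beta=\mu$ and row space $\mathbb R\mu$. In the ReLU case, $f_{\rm e}$ is then a multiple of $|\mu\cdot x|$ that vanishes on the training inputs. It is zero because $X\mu\ne0$.

The resulting training rule is equivariant, and it has $\theta=1$ and $f(x)=\mu\cdot x$. By (31), $r\to1-q$, so both sides of (9) converge to $\sqrt{q_aq_b}$. For the linear networks, (3) gives $\mathrm{CCE}=\Phi(\rho_1^2)\to\Phi(q_aq_b)$. This proves (iv). ∎
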